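# On the Number of Concentration Steps in Robust Clustering with Many Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract:** The CC–step for the trimmed determinant criterion is known never to increase the determinant of the pooled SSP matrix. We quantify the decrease for $n$ arbitrary points of $\mathbb R^d$ perturbed by independent normal noise, provided that at least $N+2d$ observations are retained, where $N$ is the number of clusters. With high probability, every step after the first that alters the clusters lowers the log–determinant by at least an inverse polynomial in $n$ and the ratio of diameter to noise. The number of steps from the worst start has polynomially bounded moments. The exponents depend on neither $d$ nor $N$, and upper bounds on the cluster sizes are allowed.

**Key Words:** Cluster analysis, trimming, determinant criterion, concentration step, smoothed analysis, transportation problem

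**AMS Subject Classification:** Primary 62H30; secondary 62F35, 68Q25

## 1 Introduction

The trimmed determinant criterion selects $k$ out of $n$ observations in $\mathbb R^d$ and divides them into $N$ clusters so as to minimize the determinant of the pooled within–groups sums of squares and products (SSP) matrix $W$. Gallegos [3] attacks this problem by iterating the CC–step, which extends the C–step of Rousseeuw and Van Driessen [8] to several clusters. The central result of [3], Theorem 4.2 with Corollary 4.5, says that a step lowers $\det W$ unless it leaves the means and $W$ unchanged; see also Gallegos and Ritter [4], Theorem 3.1. The size of the decrease is not estimated there. Termination is deduced from the finiteness of the set of configurations, which is exponentially large.

We bound the decrease from below in the smoothed model of Spielman and Teng [9]. The data are arbitrary points, of diameter $R$ in units of the noise, plus independent normal errors. Assume $k\ge N+2d$ and let $K\ge 2R+20n$. We prove that, with probability at least $1-K^{-d}$, every step after the first either reproduces the clusters or satisfies

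$$\det W_{\rm new}\le \exp(-K^{-c})\,\det W_{\rm old},$$

where $c$ is an absolute constant. This holds for all starts simultaneously. Moreover, each moment of the largest possible number of steps is bounded by a polynomial in $n+R$. Both $N$ and $d$ may grow in proportion to $n$. The same statements hold when the cluster sizes are bounded above, as in Section 7 of [3], if trimming and assignment are carried out in one transportation problem.

The closest earlier result is that of Arthur, Manthey and Röglin [1]: the $k$–means method has a polynomial smoothed number of iterations. Their method uses a fixed metric, has no trimming or size constraints, and deletes empty clusters. Manthey and Röglin [6] treat other dissimilarities, again fixed in advance. For the determinant criterion with a growing number of clusters we know of no earlier polynomial bound, even for $k=n$.

Several of our tools come from [1]. These are the graph of the observations that change cluster, the recovery of the centre of an unbalanced cluster from this graph, the argument that nearby centres force small clusters, and the distinction between adjacent vertices of low degree and graphs with many cycles.

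The new difficulty is that the metric $W^{-1}$ depends on the whole configuration. It contributes about $d^2/2$ unknown parameters, and a step that moves fewer observations does not supply enough distance equations to eliminate them. We use instead the fact that a slow step hardly changes $W$. This yields a quadratic matrix equation in the moved observations alone, whose rank can be bounded from the graph. Size constraints introduce further unknowns, the dual prices, but these nearly vanish at all unbalanced clusters.

Section 2 describes the step and the model, and Section 3 collects technical results. Section 4 shows that slow steps are improbable. The main result is Theorem 5.1. It is followed by an example, derived from a construction of Vattani [10], which shows that the noise is indispensable already in the plane.

### 1.1 General notation and results

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. For symmetric matrices, $A\ge B$ means that $A-B$ is positive semi–definite. We write $x^{\otimes2}=xx^\top$ and $1..N=\{1,\dots,N\}$. The following facts are standard.

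(a) A real normal variable with standard deviation $\tau$ falls in a set of Lebesgue measure $2\alpha$ with probability at most $\alpha/\tau$.

(b) If $z\sim N_d(0,I)$ and $\alpha\ge0$, then $P(\|z\|>\sqrt d+\alpha)\le e^{-\alpha^2/2}$.

(c) A subset of a ball of radius $\rho$ in a $p$–dimensional normed space contains an $\eta$–net of itself with at most $(1+2\rho/\eta)^p$ points.

### 1.2 Preliminaries

Let $S=\{x_1,\dots,x_n\}\subseteq\mathbb R^d$ and $k\le n$. Fix integer *capacities* $u_1,\dots,u_N\ge1$ with $\sum_ju_j\ge k$. The choice $u_j=k$ imposes no constraint.

(a) A *labelling* is a map $\ell:S\to0..N$ whose clusters $C_j=\ell^{-1}(j)$, $j\in1..N$, satisfy $\#C_j\le u_j$ and $\sum_j\#C_j=k$. The label $0$ marks the discarded observations.

(b) A *configuration* $\mathcal C$ is a labelling together with centres $m_1,\dots,m_N$. Here $m_j$ is the mean of $C_j$ if $C_j\neq\emptyset$, and some point of the convex hull of $S$ otherwise. The SSP matrix is
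$$W=\sum_{j=1}^N\sum_{x\in C_j}(x-m_j)^{\otimes2}.$$
Objects belonging to $\mathcal C'$ or $\mathcal C_t$ carry the same prime or index.

(c) If $W$ is positive definite, put $d_{\mathcal C}(x,j)^2=(x-m_j)^\top W^{-1}(x-m_j)$ for $j\ge1$, and $d_{\mathcal C}(x,0)=0$. The *cost* of a labelling $\ell'$ is
$$F_{\mathcal C}(\ell')=\sum_{x\in S}d_{\mathcal C}(x,\ell'(x))^2 .$$
Its minimum over all labellings is denoted by $F^*_{\mathcal C}$. Since $F_{\mathcal C}(\ell)=\operatorname{trace}W^{-1}W=d$, we have $F_{\mathcal C}^*\le d$.

## 2 The Problem

### 2.1 The CC–step

Let a configuration $\mathcal C$ be given.

(i) Among the labellings that minimize $F_{\mathcal C}$, choose one with least SSP determinant.

(ii) Recompute the means. An empty cluster keeps its previous centre.

Without constraints this is the step 4.6 of [3]. With constraints, minimizing the cost is a transportation problem in which the discarded observations form one more class; cf. [5] for this device. The constrained step 7.4 of [3] first assigns and then trims. It agrees with ours for $k=n$, and we make no claim about it otherwise.

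A *run* is a sequence $\mathcal C_0,\mathcal C_1,\dots$ obtained by CC–steps from an arbitrary $\mathcal C_0$. Let $L$ be the largest $t$ such that some run satisfies
$$\det W_0>\det W_1>\dots>\det W_t .$$
The usual stopping rule ends every run after at most $L+1$ steps.

### 2.2 A probabilistic formulation

Let $a_1,\dots,a_n\in\mathbb R^d$ be arbitrary and let $\Sigma$ be positive definite. We assume throughout that

$$(1)\qquad x_i\sim N_d(a_i,\Sigma)\ \text{ independently},\qquad k\ge N+2d .$$

Put
$$R=\max_{i,j}\|\Sigma^{-1/2}(a_i-a_j)\|,\qquad K_0=2R+20n .$$

The CC–step commutes with nonsingular affine maps. In the proofs we may therefore take $\Sigma=I$ and $\|a_i\|\le R$. Almost surely, all configurations have positive definite SSP matrices, and different nonempty subsets of $S$ have different means. We assume both properties from now on. The events considered below are semialgebraic, hence measurable.

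### 2.3 Conventions

Fix $K\ge K_0$ and put

$$(2)\qquad \delta=K^{-c_1},\qquad \eta=\delta^3,\qquad \varepsilon=\delta^7,$$

where $c_1$ is a sufficiently large absolute integer. The symbol $O(1)$ stands for absolute constants that do not depend on $c_1$. Thus each factor $K^{O(1)}$ below can be absorbed by a fixed positive power of $\delta$.

In particular, by 1.1(c), a set of $p$–dimensional parameters of norm at most $K^{O(1)}$ contains an $\eta$–net with at most $\delta^{-4p}$ points. For a tuple we use the largest norm of its entries.

Let $\Omega$ be the event that $\|x_i\|\le K$ for all $i$. By 1.1(b),

$$(3)\qquad P(\Omega^c)\le ne^{-K^2/8}\le K^{-K/10}.$$

On $\Omega$, all centres have norm at most $K$, and $W\le K^3I$. Call a configuration *regular* if $W\ge K^{-20}I$. On $\Omega$, the values of $\log\det W$ at regular configurations lie in an interval of length $23d\log K\le K^2$.

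## 3 Technical results

The first lemma is the descent argument of [3] and [4] with its remainder terms retained.

### 3.1 Lemma

*Let $\mathcal C,\mathcal C'$ be configurations and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $W^{-1/2}W'W^{-1/2}$. Then*

$$(4)\qquad F_{\mathcal C}(\ell')=\operatorname{trace}W^{-1}W'+\sum_{j=1}^N\#C_j'\,d_{\mathcal C}(m_j',j)^2,$$

$$(5)\qquad \log\frac{\det W}{\det W'}=\big(d-F_{\mathcal C}(\ell')\big)+\sum_{j=1}^N\#C'_j\,d_{\mathcal C}(m'_j,j)^2+\sum_{i=1}^d(\lambda_i-1-\log\lambda_i).$$

**Proof.** For (4), write $x-m_j=(x-m_j')+(m_j'-m_j)$ and sum over $x\in C_j'$. After (4) is inserted, the right side of (5) reduces to $-\sum_i\log\lambda_i$. □

Next we describe the minimizers of the cost by prices. This use of duality is classical; cf. [2].

### 3.2 Lemma

*Let $\mathcal C$ be a configuration and $D=\max_{x\in S,\,j}d_{\mathcal C}(x,j)^2$. There are $\pi_0,\dots,\pi_N\in[0,(N+1)D]$ with $\pi_0\ge F^*_{\mathcal C}/k$ such that, with*
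$$q(x,j)=d_{\mathcal C}(x,j)^2+\pi_j,$$
*every labelling $\ell'$ satisfies*

$$(6)\qquad F_{\mathcal C}(\ell')-F^*_{\mathcal C}=\sum_{x\in S}\Big(q(x,\ell'(x))-\min_{j\in0..N}q(x,j)\Big)+\sum_{j=1}^N\pi_j(u_j-\#C_j').$$

**Proof.** The linear relaxation of a transportation problem with integer supplies and capacities has an integral optimum [7]. Call this optimum $\ell^*$. By complementary slackness there are $\pi_0\in\mathbb R$ and $\pi_1,\dots,\pi_N\ge0$ such that $\ell^*(x)$ minimizes $q(x,\cdot)$ for every $x$, and $\pi_j=0$ whenever cluster $j$ of $\ell^*$ is not full.

Both sides of (6) then vanish at $\ell^*$, and their difference does not depend on $\ell'$. Every retained $x$ satisfies $d_{\mathcal C}(x,\ell^*(x))^2\le q(x,0)=\pi_0$. Hence $\pi_0\ge F_{\mathcal C}^*/k\ge0$.

To bound the prices, sort the numbers $0,\pi_0,\dots,\pi_N$. If two consecutive ones differ by more than $D$, lower all prices above this gap by the same amount until the gap equals $D$. Before the change, a label above the gap was worse, for every $x$, than any label below it. After the change it is still no better. So complementary slackness is preserved, and with it the conclusions above. Treat every gap in this way. □

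Call a configuration *separated* if, for all $i\ne j$ in $1..N$, some affine function with gradient of norm one is $\ge0$ on $C_i\cup\{m_i\}$ and $\le0$ on $C_j\cup\{m_j\}$.

### 3.3 Lemma

*The result $\mathcal C'$ of a CC–step from $\mathcal C$ is separated.*

**Proof.** All terms of (6) vanish. Suppose first that $m_i\neq m_j$. The nonconstant affine function $q(\cdot,j)-q(\cdot,i)$ has the required signs on $C_i'$ and $C_j'$, and hence at their means. If $C_i'$ is empty, then $\pi_i=0$ and $m_i'=m_i$, so $q(m_i',i)=0\le q(m_i',j)$. The same applies to $j$.

Now let $m_i=m_j$. Redistributing observations between these two clusters does not change the cost. By 2.1(i), no redistribution within the capacities can lower the determinant.

If both new clusters are nonempty, then $g=d_{\mathcal C'}(\cdot,j)^2-d_{\mathcal C'}(\cdot,i)^2$ is affine and nonconstant. Suppose $g(x)<g(y)$ for some $x\in C_i'$ and $y\in C_j'$. Exchanging $x$ and $y$ gives a labelling with $F_{\mathcal C'}<d$, which has a smaller determinant by (5). This is impossible, so a level set of $g$ separates the clusters.

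If one new cluster is empty, the other has at most one element. Otherwise we could split off a point and lower $W'$ by a nonzero positive semi–definite matrix. The two sets to be separated are then single points, and the claim is trivial. □

### 3.4 Lemma

*Let $r\ge2d$ be an integer.*

*(a) On $\Omega$, outside an event of probability at most $K^{-2r}$, every configuration with at most $k-r$ nonempty clusters is regular.*

*(b) The configurations with more than $k-r$ nonempty clusters have at most $n^{2r}$ different SSP matrices.*

**Proof.** Choose a spanning tree on each nonempty cluster. In case (b), the resulting forest has fewer than $r$ edges and determines $W$. This proves (b).

In case (a), keep $r$ of the edges. The pooled SSP matrix of the components of this smaller forest is $\le W$. It equals $X_S^\top\Pi X_S$, where $X_S$ is the $n\times d$ data matrix and $\Pi$ is an orthogonal projection of rank $r$ determined by the forest.

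On $\Omega$ we have $\|X_S\|\le K^2$. If the configuration is not regular, some point $w$ of a fixed $K^{-12}$–net of the unit sphere therefore satisfies $\|\Pi X_Sw\|\le2K^{-10}$. The vector $X_Sw$ is normal with identity covariance. Summing over forests and net points bounds the probability by
$$n^{2r}(3K^{12})^d(2K^{-10})^r\le(2\sqrt3\,n^2K^{-4})^r\le K^{-2r}.\qquad\square$$

### 3.5 Lemma

*Let $x\sim N_d(a,\tau^2I)$ with $\tau\ge1/n$. Let $f$ be either affine with gradient of norm at least $K^{-3}\delta$, or of the form $f(x)=(x-m)^\top A(x-m)+\alpha$ with $A\ge K^{-3}I$. Then*
$$P\big(|f(x)|\le K^{O(1)}\eta\big)\le\delta .$$

**Proof.** In the affine case, 1.1(a) gives the bound $K^{O(1)}\eta/\delta=K^{O(1)}\delta^2$.

In the quadratic case, fix all coordinates but the first. The values of this coordinate for which $|f|\le\gamma$ form a set of measure at most $2\sqrt{2\gamma K^3}$. This gives the bound $K^{O(1)}\delta^{3/2}$. □

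## 4 Near ties and their graphs

### 4.1 Definition

A *near tie* is a pair $(\mathcal C,\mathcal C')$ of separated configurations, with $\mathcal C$ regular, that has the following two properties.

(a) $\|W'-W\|\le\eta$, and $\|m_j'-m_j\|\le\eta$ for all $j$.

(b) There are $\pi_0,\dots,\pi_N\in[0,K^{23}]$ such that $\pi_0\ge1/K$, such that $\pi_j\le\eta$ for each $j\geq1$ with $\#C_j\ne\#C_j'$, and such that $q(x,j)=d_{\mathcal C}(x,j)^2+\pi_j$ satisfies

$$(7)\qquad |q(x,\ell(x))-q(x,\ell'(x))|\le\eta,\qquad x\in S.$$

### 4.2 Lemma

*Assume $\Omega$. Let $\mathcal C_t,\dots,\mathcal C_{t+T}$ be part of a run, where $t\ge1$, $1\le T\le K$, and $\mathcal C_t$ is regular. If each of these $T$ steps lowers $\log\det W$ by at most $\varepsilon$, then $(\mathcal C_t,\mathcal C_{t'})$ is a near tie for $t\le t'\le t+T$.*

**Proof.** The configurations are separated by Lemma 3.3. In a CC–step all terms of (5) are nonnegative, so here each is at most $\varepsilon$. For $\varepsilon\le1/10$, the inequality $\lambda-1-\log\lambda\le\varepsilon$ implies $|\lambda-1|\le2\sqrt\varepsilon$.

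Since $W\le K^3I$, one step changes $W$ and each centre by at most $2K^3\sqrt\varepsilon$. The total change is at most $2K^4\sqrt\varepsilon\le\eta$, which is 4.1(a).

Write $F=F_{\mathcal C_t}$. We have $F(\ell_t)=d$, and (5) gives $F^*\ge d-\varepsilon$. By (4) and regularity, $F(\ell_{t'})\le d+K^{O(1)}\sqrt\varepsilon$. So both labellings have cost within $\eta$ of $F^*$, and for both of them every term on the right of (6) is at most $\eta$.

This gives (7), and it gives $\pi_j\le\eta$ unless cluster $j$ is full in both labellings. Finally, $\pi_0\ge(d-\varepsilon)/k\ge1/K$ and $(N+1)D\le4nK^{22}\le K^{23}$. □

### 4.3 Definition

Let $(\mathcal C,\mathcal C')$ be a near tie.

(a) A nonempty cluster $C_i$ is *merely renamed* if $C_i=C_j'$ and $C_j=C_i'=\emptyset$ for some $j$. An observation is *moved* if its label changes and it does not lie in a merely renamed cluster. If no observation is moved, the two configurations have the same nonempty clusters.

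(b) The directed multigraph $G$ has an edge from $\ell(x)$ to $\ell'(x)$ for each moved $x$, and no isolated vertices. We identify the edge with $x$ and call the vertices other than $0$ clusters. Degrees, components and cycles refer to the underlying undirected multigraph. The edges at a cluster $j$ of $G$ are exactly the elements of $C_j\triangle C_j'$.

(c) Edges at the vertex $0$ are *outer*, and the others are *inner*. An inner edge between $i$ and $j$ is *short* if $\|m_i-m_j\|\le\delta$. A cluster $j$ of $G$ is *balanced* if $\#C_j=\#C_j'$. We denote by $s$, $e$ and $\iota$ the numbers of all, outer and short edges, and by $v$ and $\beta$ the numbers of all and balanced clusters of $G$.

(d) The *split graph* arises from $G$ by replacing the vertex $0$ with $e$ vertices of degree one, one for each outer edge. It has $V=v+e$ vertices. Its $V\times s$ incidence matrix $B$ has $B_{jx}=1$ if $x$ enters $j$, $B_{jx}=-1$ if $x$ leaves $j$, and $B_{jx}=0$ otherwise. Put
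$$b_j=\sum_xB_{jx},\qquad y_j=\sum_xB_{jx}\,x,\qquad Q=B^\top\operatorname{diag}(\Delta_j)\,B,$$
where $\Delta_j=1/b_j$ if $b_j\ne0$, and $\Delta_j=1$ otherwise. Let $X$ be the $s\times d$ matrix whose rows are the moved observations.

(e) The *pattern* of the near tie lists the indices of the moved observations and their old and new labels, and records which edges are short. It determines $G$, $B$ and $Q$.

Part (c) of the next lemma is the equation announced in the introduction. Neither the metric nor the centres occur in it.

### 4.4 Lemma

*On $\Omega$, every near tie has the following properties.*

*(a) $\|y_j-b_jm_j\|\le n\eta$ for each cluster $j$ of $G$.*

*(b) The edge at a cluster of degree one is inner and short.*

*(c) $\|X^\top QX\|\le K^{O(1)}\eta$.*

**Proof.** (a) We have
$$y_j-b_jm_j=\sum_{x\in C_j'}(x-m_j)-\sum_{x\in C_j}(x-m_j)=\#C_j'\,(m_j'-m_j).$$

(b) Let $x$ be the only edge at $j$, and let $i$ be its other end. Since $b_j=\pm1$, we have $\pi_j\le\eta$ and $\|x-m_j\|\le n\eta$. By (7), $q(x,i)\le K^{O(1)}\eta$. As $\pi_0\ge1/K$, this excludes $i=0$. As $\pi_i\ge0$, it gives $\|x-m_i\|\le K^{O(1)}\sqrt\eta$. Hence $\|m_i-m_j\|\le\delta$.

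(c) Give each new vertex $j$ of the split graph the centre $m_j=x$, where $x$ is its edge. Then $r_j=y_j-b_jm_j$ has norm at most $n\eta$ at every vertex. Clusters outside $G$ are unchanged or merely renamed. Therefore
$$M:=\sum_j\sum_xB_{jx}(x-m_j)^{\otimes2}=W'-W+\sum_{j\text{ cluster of }G}\#C_j'\,(m_j'-m_j)^{\otimes2},$$
and $\|M\|\le2\eta$. The columns of $B$ sum to zero, so the terms $x^{\otimes2}$ cancel, and
$$M=\sum_j\big(b_jm_j^{\otimes2}-y_jm_j^\top-m_jy_j^\top\big).$$
If $b_j\ne0$, the $j$–th summand equals $(r_j^{\otimes2}-y_j^{\otimes2})/b_j$. If $b_j=0$, then $y_j=r_j$, and both the summand and $y_j^{\otimes2}$ have norm at most $K^{O(1)}\eta$. Thus $X^\top QX=\sum_j\Delta_jy_j^{\otimes2}$ differs from $-M$ by at most $K^{O(1)}\eta$. □

The following lemma adapts the proof of Lemma 2.5 in the preprint version of [1]. For $\nu=1$ it excludes short edges altogether.

### 4.5 Lemma

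*Let $\nu\ge1$ be an integer with $n^{8(\nu-1)}\le K$. On $\Omega$, outside an event of probability at most $2K^{-2\nu d}$, every near tie satisfies $\iota\le128\nu^2(\nu-1)d^2$.*

**Proof.** Put $h=4\nu d$. We exclude two events.

The first is that $\Omega$ holds and some $h$ observations lie within distance $2n\delta$ of a hyperplane $\{w^\top x=\alpha\}$, where $\|w\|=1$ and $|\alpha|\le2K$. Rounding $(w,\alpha)$ to a $\delta$–net increases these distances to at most $2K\delta$. Since $d+1\le h/2$, the probability is at most
$$n^h\big(K^{O(1)}/\delta\big)^{d+1}(2K\delta)^h\le\big(K^{O(1)}\sqrt\delta\big)^h\le K^{-h}.$$

A *close pair* consists of two different nonempty subsets of $S$, each with fewer than $h$ elements, whose means are within $2\delta$ of each other. The second event is that there are $\nu$ close pairs with pairwise disjoint unions. For a fixed pair, the difference of the means has covariance $\tau^2I$ with $\tau\ge1/n$. By independence, the probability is at most
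$$\big(n^{2h}(2n\delta)^d\big)^\nu=\big(n^{8(\nu-1)}\cdot2n^9\delta\big)^{\nu d}\le K^{-2\nu d}.$$

Suppose that neither event occurs. Take a maximal family of close pairs with disjoint unions, and let $E$ be the set of observations occurring in it. Then $\#E\le2h(\nu-1)$, and the union of every close pair meets $E$.

Consider a short edge from $i$ to $j$. The points $m_i,m_j,m_i',m_j'$ are within $2\delta$ of one another. Let $f$ be the affine function separating $i$ from $j$ in $\mathcal C$. Since $f(m_j)\le0$, we have $f(m_i)\le2\delta$. Since $f\ge0$ on $C_i$, it follows that $0\le f\le2n\delta$ on $C_i$. Hence $\#C_i<h$. The same argument applies to $C_j$, $C_i'$ and $C_j'$.

The nonempty ones among these four sets are not all equal, for otherwise $C_i$ would be merely renamed. So two of them form a close pair. Consequently, the edge has an end of degree less than $2h$ which is the old or new label of an element of $E$. This gives $\iota\le2h\cdot2\#E\le8h^2(\nu-1)$. □

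Call a pattern with $s\ge1$ edges *proper* if $\iota=0$, or if $s\ge1000d^2$ and $\iota\le s/1000$.

### 4.6 Proposition

*Fix a proper pattern with $s$ edges. The probability that $\Omega$ holds and some near tie has this pattern is at most $\delta^{\max(s,d)/12000}$.*

**Proof.** We distinguish five cases according to the pattern. In each we derive a necessary condition on $X$ and bound its unconditional probability. Write $A=W^{-1}$, so that $K^{-3}I\le A\le K^{20}I$. Nets for $A$ are taken within this set of matrices.

A *chain edge* is an edge that is not short and joins two unbalanced clusters of degree two.

*Case 1: $d\beta\ge s/1000$.* Choose a rooted spanning tree in each component of $G$, taking a root other than a balanced cluster whenever possible. Every component has at least two vertices, so at least $\beta/2$ balanced clusters are not roots. For each of them, $\|y_j\|\le n\eta$ by Lemma 4.4(a).

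Condition on all edges except those that join these clusters to their parents. The affine map from the remaining edges to the corresponding $y_j$ is triangular with diagonal entries $\pm1$, so it preserves volume. The probability is therefore at most $(n\eta)^{d\beta/2}\le\delta^{d\beta}$. This suffices, since $\beta\ge1$.

From now on let $d\beta<s/1000$.

*Case 2: $s\ge1000d^2$, and there are at least $s/4$ chain edges.* Let $x$ be a chain edge with ends $i,j$, and let $x',x''$ be the other edges at $i$ and $j$, respectively. By Lemma 4.4(a), $m_i$ and $m_j$ are within $n\eta$ of $(x+x')/2$ and $(x+x'')/2$. As $x$ is not short, $x'\ne x''$. As $\pi_i,\pi_j\le\eta$, inequality (7) gives

$$(8)\qquad \big|(x'-x)^\top A(x'-x)-(x''-x)^\top A(x''-x)\big|\le K^{O(1)}\eta .$$

An observation lies in at most three of the triples $\{x,x',x''\}$, so each triple meets at most six others. We can thus select at least $s/28$ disjoint triples, depending only on the pattern.

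Round $A$ to an $\eta$–net with at most $\delta^{-4d^2}$ points; this preserves (8). For a fixed net point, Lemma 3.5 applied to $x'$ bounds the probability of (8) by $\delta$. The selected triples are independent, so the total is at most $\delta^{s/28-4d^2}\le\delta^{s/40}$.

*Case 3: $s\ge1000d^2$, and there are fewer than $s/4$ chain edges.* We first show that $G$ has many independent cycles. Summing over its clusters gives
$$2(s-v)=e+\sum_j(\deg j-2).$$
By Lemma 4.4(b), at most $2\iota$ clusters have degree one. Also, $\deg j\le3(\deg j-2)$ whenever $\deg j\ge3$. Hence at most $6(s-v)+6\iota$ edges are outer or meet a cluster of degree at least three. Every other edge is short, meets a balanced cluster of degree two, or is a chain edge. Therefore
$$s\le6(s-v)+7\iota+2\beta+s/4 .$$
Since $\iota,\beta\le s/1000$, we obtain $s-v-\iota\ge0.12\,s$.

Fix a spanning forest of $G$. It has at most $v$ edges. So the set $J$ of edges outside it contains at least $0.12\,s$ edges that are not short.

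Next we approximate the unknown parameters. For an unbalanced cluster put $\hat m_j=y_j/b_j$ and $\hat\pi_j=0$. Round $A$, $\pi_0$ and the pairs $(m_j,\pi_j)$ of the balanced clusters to an $\eta$–net. The dimension of these parameters is at most $2d^2+2d\beta\le0.004\,s$, so the net has at most $\delta^{-0.016s}$ points.

Let $\hat q$ be formed from the approximate parameters in the same way as $q$. If the pattern occurs, then for some net point every edge $x$, with ends $i$ and $j$, satisfies

$$(9)\qquad |\hat q(x,i)-\hat q(x,j)|\le K^{O(1)}\eta,$$

and $\|\hat m_i-\hat m_j\|\ge\delta/2$ on all inner edges that are not short.

The $\hat m_j$ depend on $X$, but we can isolate a part of the noise that does not affect them. Let $\Gamma$ be the $s\times\#J$ matrix whose columns are the signed incidence vectors of the fundamental cycles. Its rows indexed by $J$ form the identity matrix, and the rows of $B$ belonging to clusters annihilate it. Its entries are $0$ or $\pm1$, so $\|\Gamma\|\le n$. We may therefore realize $X$ as
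$$X=Y+n^{-1}\Gamma Z,$$
where $Z$ has independent standard normal entries, and $Y$ is independent of $Z$ and has independent normal columns with covariance $I-n^{-2}\Gamma\Gamma^\top$.

Condition on $Y$. The $y_j$ of all clusters are then fixed, and so is $\hat q$ for each net point. The observations in $J$ are independent and normal with covariance $n^{-2}I$.

Discard the net points that violate the distance condition following (9). For each remaining net point, Lemma 3.5 applies to (9) at every edge of $J$ that is not short. We use its affine form for inner edges and its quadratic form for outer edges. The probability is at most $\delta^{0.12s-0.016s}\le\delta^{s/10}$.

In the remaining cases $s<1000d^2$, and hence $\iota=0$.

*Case 4: $1000dV\le s<1000d^2$.* Put $p_j=Am_j$ and $\alpha_j=m_j^\top Am_j+\pi_j$. For an inner edge $x$ with ends $i,j$, inequality (7) reads
$$|\alpha_i-\alpha_j-2(p_i-p_j)^\top x|\le\eta,$$
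and we have $\|p_i-p_j\|\ge K^{-3}\delta$.

Take an $\eta$–net of the tuples $(p_j,\alpha_j)_j$ of norm at most $K^{O(1)}$ that satisfy these lower bounds. The dimension is $(d+1)v\le0.002\,s$, and there are $s-e\ge0.999\,s$ inner edges. By Lemma 3.5, the probability is at most $\delta^{0.999s-0.008s}\le\delta^{s/2}$.

In Cases 2–4 we have $s\ge d$, so the bounds obtained there suffice.

*Case 5: $s<1000\,d\min(d,V)$.* We claim that $Q$ or $-Q$ has at least $V/6$ eigenvalues $\ge K^{-3}$.

Consider a component of the split graph with $w$ vertices. Let $w_+$ of them have $\Delta_j>0$ and $w_-$ have $\Delta_j<0$. Every real vector $\zeta$ on these vertices with sum zero equals $B\xi$ for a unique $\xi$ supported on a fixed spanning tree. The entries of $\xi$ are bounded by $\sum_j|\zeta_j|$, so $\|\xi\|\le w\|\zeta\|\le K\|\zeta\|$. If $\zeta$ is supported where $\Delta_j>0$, then
$$\xi^\top Q\xi=\sum_j\Delta_j\zeta_j^2\ge\|\zeta\|^2/n\ge K^{-3}\|\xi\|^2 .$$
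These $\xi$ form a space of dimension $\max(w_+-1,0)$. In the same way we obtain a space of dimension $\max(w_--1,0)$ for $-Q$. The two dimensions add up to at least $w/3$, unless $w_+=w_-=1$.

In this exceptional case the component has two vertices $i,j$, with $b_i=-b_j\ne0$ and $y_i=-y_j$. If both are clusters, Lemma 4.4(a) shows that their edges are short. Otherwise a cluster of degree one has an outer edge, contrary to Lemma 4.4(b). So such a pattern does not occur.

Different components use disjoint coordinates. Taking direct sums and applying the Courant–Fischer theorem proves the claim.

Replace $Q$ by $-Q$ if necessary and diagonalize it. Then
$$X^\top QX=\sum_i\mu_i\,g_i^{\otimes2},$$
where the $g_i$ are independent normal vectors with covariance $I$, and $\mu_i\ge K^{-3}$ for $i\le\lceil V/6\rceil$. By Lemma 4.4(c), this sum must have norm at most $\gamma=K^{O(1)}\eta$.

If $d=1$, Lemma 3.5 applied to $g_1$ bounds the probability by $\delta$. This suffices, since then $s<1000$.

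If $d\ge2$, put $r=\min(\lceil V/6\rceil,\lfloor d/2\rfloor)$ and condition on the $g_i$ with $i>r$. The matrix $H=\sum_{i\le r}\mu_ig_i^{\otimes2}$ must then lie within $\gamma$ of a fixed matrix. If this is possible at all, fix one such value $H_0$. It has rank at most $r$, and every other such value satisfies $\|H-H_0\|\le2\gamma$.

Choose orthonormal vectors $z_1,\dots,z_{d-r}$ in the kernel of $H_0$. Then
$$\mu_i(z_l^\top g_i)^2\le z_l^\top Hz_l\le2\gamma,\qquad i\le r,\quad l\le d-r .$$
So $r(d-r)$ independent normal variables of variance one must all have absolute value at most $\sqrt{2\gamma K^3}\le\delta$. The probability is at most $\delta^{r(d-r)}$. Finally, $r\ge\max(1,\min(d,V)/6)$ gives
$$r(d-r)\ge rd/2\ge\max(d/2,\ s/12000).\qquad\square$$

### 4.7 Corollary

*Let $s_0\ge1$. The probability that $\Omega$ holds and some near tie has a proper pattern with at least $s_0$ edges is at most $K^{-2\max(s_0,d)}$.*

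**Proof.** There are at most $(2n(N+1)^2)^s\le K^{3s}$ patterns with $s$ edges. If $c_1\ge72000$, Proposition 4.6 bounds the probability by
$$\sum_{s_0\le s\le n}K^{3s-6\max(s,d)}\le nK^{-3\max(s_0,d)}\le K^{-2\max(s_0,d)}.\qquad\square$$

## 5 The speed of the CC–step

### 5.1 Theorem

*There is an absolute constant $c$ with the following property. Let the observations $x_i\sim N_d(a_i,\Sigma)$, $i\in1..n$, be independent, let $N+2d\le k\le n$, and let arbitrary capacities as in 1.2 be given. Let $R$ and $K_0=2R+20n$ be as in 2.2.*

*(a) For every $K\ge K_0$, the following holds with probability at least $1-K^{-d}$. In every run and for every $t\ge1$, either $\mathcal C_{t+1}$ has the same nonempty clusters as $\mathcal C_t$, or*

$$(10)\qquad \det W_{t+1}\le\exp(-K^{-c})\,\det W_t .$$

*Moreover, $L\le K^{c+4}$.*

*(b) For every integer $p\ge1$ there is a constant $\kappa_p$, depending only on $p$, such that*
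$$\mathbb E\,L^p\le K_0^{\kappa_p}.$$

**Proof.** Put $c=7c_1$, so that $\varepsilon=K^{-c}$.

(a) Apply (3), Lemma 3.4 with $r=2d$, Lemma 4.5 with $\nu=1$, and Corollary 4.7 with $s_0=1$. Since $N\le k-2d$, Lemma 3.4(a) covers all configurations. The exceptional events have total probability at most $5K^{-2d}\le K^{-d}$.

Outside these events, $\Omega$ holds, all configurations are regular, and no near tie has a short edge or a proper pattern. Hence no near tie has any edge.

If a step with $t\ge1$ violates (10), then $(\mathcal C_t,\mathcal C_{t+1})$ is a near tie by Lemma 4.2. No observation is moved, and so the nonempty clusters agree. Since $\log\det W$ stays in an interval of length $K^2$, we also get $L\le1+K^2/\varepsilon\le K^{c+4}$.

(b) Put
$$\nu=2p(c+4),\qquad s_0=128000\,\nu^5,\qquad T=n^{2s_0},\qquad K_1=\max(K_0,T).$$
We show that

$$(11)\qquad P(L>K^{c+4})\le K^{-\nu}\qquad\text{for all }K\ge K_1 .$$

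For $d\ge\nu$ this follows from (a). Let $d<\nu$. Apply (3), Lemma 3.4 with $r=2\nu$, Lemma 4.5 with this $\nu$, and Corollary 4.7 with this $s_0$. The exceptional events have total probability at most
$$K^{-K/10}+K^{-4\nu}+2K^{-2\nu d}+K^{-2s_0}\le K^{-\nu}.$$

Outside these events, every near tie has $\iota\le128\nu^5=s_0/1000$. As $s_0\ge1000d^2$, a near tie with at least $s_0$ edges would have a proper pattern. Hence every near tie has fewer than $s_0$ edges.

Consider a run with $L$ strictly decreasing steps. Divide the steps after the first into blocks of length $T$ and a remainder of length less than $T$. The SSP matrices along the run are all different. By Lemma 3.4, at most $n^{4\nu}\le K$ blocks start from a configuration that is not regular.

Suppose that a block starts from a regular $\mathcal C$ and lowers $\log\det W$ by at most $\varepsilon$. By Lemma 4.2, each of its $T+1$ configurations $\mathcal C'$ forms a near tie with $\mathcal C$. The matrix $W'$ is determined by $\mathcal C$, the moved observations and their new labels. This leaves at most $\sum_{s<s_0}n^{2s}\le T$ possible matrices, a contradiction.

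So every block with a regular start lowers $\log\det W$ by more than $\varepsilon$, and there are at most $K^2/\varepsilon+1$ such blocks. Altogether,
$$L\le1+T\,(K+K^{c+2}+2)\le K^{c+4},$$
which proves (11).

Inequality (11) says that $P(L^p>\alpha)\le\alpha^{-2}$ for all $\alpha\ge K_1^{\nu/2}$. Integration gives $\mathbb E\,L^p\le K_1^{\nu/2}+1$. Since $K_1\le K_0^{2s_0}$, and $\nu$ and $s_0$ depend only on $p$, the claim follows. □

### 5.2 Remarks

(a) The start may depend on the data in any way, because $L$ is a maximum over all runs. The theorem thus applies to all trials of a multistart algorithm at once.

(b) If $k<N+d$, the minimum of the criterion is zero for every data set. The hypothesis $k\ge N+2d$ leaves open only the range $N+d\le k<N+2d$.

(c) No separation of the populations is assumed. Consider the mixture model of [3], Section 2.2, with components $N_d(\mu_j,\Sigma)$ and an outlier law that is the convolution of $N_d(0,\Sigma)$ with an arbitrary distribution. Conditionally on the locations $a_i$ it is of the form (1), so the theorem applies with the resulting value of $R$.

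(d) The constant $c$ delivered by the proof is very large, and we have not tried to reduce it. The theorem concerns the time to convergence. It does not assert that the limit is a global minimum.

### 5.3 Example

The dependence on $R$ cannot be removed, even for $d=2$, $k=n$ and no constraints. Vattani [10] constructs lists of $n_0$ points in the plane, repetitions allowed, on which the Euclidean $k$–means method performs $2^{\Omega(n_0)}$ iterations. No cluster becomes empty during these runs, and no point has two nearest centres.

Take such a list with the partition produced by its first assignment. Let $e_1,e_2$ be the unit vectors, and add one cluster consisting of the four points
$$\rho^2e_1\pm\rho e_1,\qquad \rho^2e_1\pm\rho e_2 .$$
The original list has more points than clusters, so $k\ge N+4$.

For each of the finitely many partitions in the original run, the enlarged configuration has $W=2\rho^2I+W^{(0)}$, where $W^{(0)}$ does not depend on $\rho$. Hence $2\rho^2W^{-1}\to I$ as $\rho\to\infty$. For large $\rho$ the new cluster neither gains nor loses a point, and all strict Euclidean comparisons of the original run remain valid in the metric $W^{-1}$. The CC–steps therefore reproduce that run. By (5), each change of partition lowers the determinant, and so $L\ge2^{\Omega(n)}$.

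These finitely many strict inequalities survive small perturbations. Take the points as the $a_i$, and let $\Sigma=\sigma^2I$ with $\sigma$ small enough. Then $L\ge2^{\Omega(n)}$ with probability at least $1/2$.
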